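# Antagonistic Control under Sign Constraints: Boundedness, Certificates and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An antagonistic input maximizes the energy of some outputs of a stable linear time-invariant system while keeping the energy of the monitored outputs below given thresholds. We determine exactly when the worst-case cost is finite if, in addition, prescribed linear functions of the state and input must stay nonnegative. The only further hypothesis is a strict feasibility condition, which is automatic for nonnegative inputs. Each sign constraint is of one of two kinds. Either it can be deleted without changing the cost, or it affects finiteness exactly as an extra energy detector would, placed on the constrained signal behind a definite number of low-pass filters. The proof rests on a Farkas lemma for transfer matrices. For finite-energy inputs, the criterion can be checked in polynomial time. For attacks over arbitrarily long finite horizons, it is decidable but coNP-hard. For positive systems with nonnegative inputs and diagonal weights, it becomes a linear-time graph test, and a linear program bounds the finite-energy cost whenever that cost is finite.

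## 1 Introduction

Consider a continuous-time linear time-invariant (LTI) system

$$
\dot x=Ax+Bu,\quad x(0)=0,\qquad y_i=C_ix+D_iu,\qquad z=C_zx+D_zu, \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y_i\in\mathbb R^{p_i}$ and $z\in\mathbb R^k$. In the antagonistic control problem of Anand and Teixeira [1], an adversary maximizes the average energy of the outputs indexed by a set $\mathcal P$. Each monitored output, indexed by $j\in\mathcal M$, must remain below an alarm threshold $\delta_j>0$. We add the requirement $z\ge0$. It can express that the adversary can only add material ($z=u$), that levels cannot be negative ($z=x$), or that a negative reading would expose the attack ($z=y_j$).

Let $Q_i,R_j\succeq0$ be the output weights. Denote by $F$, $G_j$ and $H$ the transfer matrices from $u$ to $|\mathcal P|^{-1/2}\operatorname{col}_{i\in\mathcal P}(Q_i^{1/2}y_i)$, to $R_j^{1/2}y_j$ and to $z$. Put $G=\operatorname{col}_{j\in\mathcal M}(G_j)$. We study the *finite-energy problem*

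$$
V_0=\sup_{u\in\mathcal L_2^0}\Big\{\|Fu\|^2_{[0,\infty)}\ \Big|\ \|G_ju\|^2_{[0,\infty)}\le\delta_j\ \ \forall j,\quad Hu\ge0\Big\} \tag{P0}
$$

and the *finite-horizon problem*

$$
V_e=\sup_{T>0,\ u\in\mathcal L_{2e}}\Big\{\|Fu\|^2_{[0,T]}\ \Big|\ \|G_ju\|^2_{[0,T]}\le\delta_j\ \ \forall j,\quad Hu\ge0\text{ on }[0,T]\Big\}. \tag{Pe}
$$

For a positive system and $H=I$, (P0) is the problem of [1, Section 3.1]. Problem (Pe) is the reading of the $\mathcal L_{2e}$ problem that corresponds to dissipativity with a nonnegative storage function.

The first question about such a metric is whether it is finite, because an infinite value is a vulnerability that no choice of thresholds removes. The semi-definite programs (SDPs) of [1] certify inequalities that hold for inputs of either sign, so they cannot settle this question.

**Example 1.** Let $\theta=1/(s+1)$, $F=H=1$, $\delta=1$ and $G=(s^2+1)\theta^2=1-2\theta+2\theta^2$. This is a positive system with monitored output $(u,\theta u,\theta^2u)$ and a weight of rank one. Since $G$ has imaginary zeros that $F$ does not share, the SDPs of [1] are infeasible. However,

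$$(1+2\theta+2\theta^2)\,G=1+4\theta^4 .$$

Every $u\ge0$ therefore satisfies $u\le(1+2\theta+2\theta^2)Gu$ pointwise, and $V_0\le V_e\le25$. ◁

**Contributions:** The main result, Theorem 10, shows that an argument of this type is the only way in which sign constraints can make the cost finite. For stable systems with strictly feasible constraints, there are indices $b_i\in\{0,1,2,\dots,\infty\}$, independent of $F$, such that the cost is finite if and only if

$$
F=X\begin{bmatrix}G\\ \operatorname{col}_{i:\,b_i<\infty}(\theta^{b_i}H_i)\end{bmatrix}.
$$

Here $X\in\mathcal{RL}_\infty$ for (P0) and $X\in\mathcal{RH}_\infty$ for (Pe). Constraints with $b_i=\infty$ do not affect the value at all. The system need not be positive, square, invertible or controllable, and no bound on the attack energy is assumed. The indices are found by an elimination procedure that inspects only real values of $s$. Table 1 lists the consequences.

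*Table 1. Summary of results. All rows assume stability, and all but the second assume strict feasibility.*

| System class | Constraint | Problem | Result | Guarantee |
|---|---|---|---|---|
| LTI | $Hu\ge0$ | both | Theorem 10 | Necessary and sufficient condition for finiteness |
| LTI | any polyhedron containing $0$ | (P0) | Theorem 13 | Exact reduction to Theorem 10 |
| LTI | $Hu\ge0$ | (P0) | Theorem 14(a) | Polynomial-time test |
| LTI | $Hu\ge0$ | (Pe) | Theorem 14(b) | Decidable, coNP-hard |
| Positive LTI, diagonal weights | $u\ge0$ | both | Theorem 15 | Linear-time test; linear program (LP) bounding $V_0$ |

The answer depends on which signals carry the sign constraint.

**Example 2.** Two attacked tanks, $x_1=\theta u_1$ and $x_2=\theta u_2$, drain into a monitored tank $y=\theta(x_1+x_2)$. Let the performance output be $\theta^ru_1$. By Theorem 10, under $u\ge0$ the value $V_0$ is finite exactly when $r\ge1$. Under $x_1,x_2\ge0$ it is finite exactly when $r\ge2$. Under $y\ge0$ it is infinite for every $r$. ◁

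**Related works:** Without sign constraints, finiteness of the output-to-output gain is governed by zeros and relative degrees [1, 2]. A graph condition for networks is given in [3]. The work [4] poses the problem for nonnegative attacks on positive networks. It bounds the cost by discarding the sign, and proves that the bound is exact under a condition involving an energy budget.

The work [5] studies exactly undetectable zero-dynamics attacks on cone-invariant systems, and observes that nonnegative exponential attacks require real zeros. Real modes play a similar role in controllability with positive inputs [6]. Finiteness of the cost also depends on nearly undetectable inputs, and on inputs that hide behind other inputs.

The induced norm for nonnegative inputs is studied in [7] using positive filters. This is the case $G=H=I$, where finiteness is automatic. The work [8] characterizes dissipativity on cones for linear supply rates. We are not aware of an earlier necessary and sufficient condition for finiteness of (P0) or (Pe), even when $H=I$.

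Several ideas in the proofs have precedents. Lemma 7 is a relative of the local-global principles for positive elements of polynomial modules [9, 10], and like [10] it uses Pólya's theorem. Scalar results on making an impulse response nonnegative appear in [11, 12]. The additional feature needed here is that every column attains its best possible relative degree. The elimination procedure is modelled on facial reduction [13].

**Notation:** Inequalities are entrywise and hold almost everywhere, and $f_-=\max(-f,0)$. The space $\mathcal L_2^0$ consists of the square-integrable signals on $[0,\infty)$ that tend to zero, and $\mathcal L_{2e}$ of the locally square-integrable ones. We write $\|\cdot\|$ for the $L_2$ norm, $\|\cdot\|_\infty$ for the peak gain, and $|\cdot|_1$, $|\cdot|_\infty$ for vector norms. Rational functions have real coefficients and need not be proper. Throughout, $\theta=1/(s+1)$, $H_i$ is row $i$ of $H$, and $H_{\mathcal I}$ collects the rows in $\mathcal I$. The letters $\kappa,\eta$ denote positive constants.

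## 2 Linear time-invariant systems

We make two assumptions.

**Assumption 3.** The matrix $A$ is Hurwitz. ◁

**Assumption 4 (Strict feasibility).** For every real $\sigma\ge0$ there is $w\in\mathbb R^m$ with $H(\sigma)w>0$. ◁

Assumption 4 holds for $H=I$. More generally, it holds whenever $H$ has a nonnegative impulse response and no zero row.

The two problems are treated together, with $V$ denoting either value, under the following conventions.

| Problem | Time axis $\mathbb T$ | Region $\Omega$ | Real points $\Omega_{\mathbb R}$ | Ring $\mathcal R$ |
|---|---|---|---|---|
| (P0) | $\mathbb R$ | $\operatorname{Re}s=0$ | $\{0\}$ | $\mathcal{RL}_\infty$ |
| (Pe) | $(-\infty,0]$ | $\operatorname{Re}s\ge0$ | $[0,\infty)$ | $\mathcal{RH}_\infty$ |

Thus $\mathcal R$ consists of the proper rational functions with no pole in $\Omega$. It is a localization of $\mathbb R[\theta]$, hence a principal ideal domain.

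Each $f\in\mathcal R$ acts on $L_2(\mathbb T)$ by convolution with its impulse response. This response is a Dirac mass of weight $f(\infty)$ plus a bounded, exponentially decaying function. It is causal for (Pe) and may be two-sided for (P0). We write $f\trianglerighteq g$ if the impulse response of $f-g$ is a nonnegative measure.

**Definition 5 (Index of a sign constraint).** The index $b_i$ is the least integer $b\ge0$ such that $V$ is finite when $F$ is replaced by $\theta^bH_i$. If there is no such integer, then $b_i=\infty$. ◁

### 2.1 Preliminaries

The first lemma collects standard consequences of the Smith form. Part (a) is the finiteness criterion without sign constraints.

**Lemma 6.** *Let $M$ and $F$ be matrices over $\mathcal R$ with $m$ columns. Let the rows of $N$ be a basis of the left kernel of $M$ over $\mathcal R$.*

*(a) $F=XM$ for some $X$ over $\mathcal R$ if and only if there is $\gamma$ with $\|Fu\|\le\gamma\|Mu\|$ for all $u\in L_2(\mathbb T)$.*

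*(b) $F$ has this form if $\theta^dF$ has it for some $d\ge0$, and $Fw$ is proper for every rational vector $w$ for which $Mw$ is proper.*

*(c) There is $\kappa$ such that $\inf_{u\in L_2(\mathbb T)}\|Mu-y\|\le\kappa\|Ny\|$ for all $y\in L_2(\mathbb T)$.*

*(d) If $y$ is a rational vector and $Ny$ is proper, then $Mw-y$ is proper for some rational vector $w$.*

**Proof.** Unimodular matrices over $\mathcal R$ are invertible on $L_2(\mathbb T)$ and preserve properness. By the Smith form, we may therefore assume that $M$ is $\operatorname{diag}(g_1,\dots,g_r)$ padded with zeros, where $g_j\ne0$, and that $N=[0\ \ I]$. Put $g_j=0$ for $j>r$. Then $F=XM$ means that each entry $f$ in column $j$ of $F$ belongs to $g_j\mathcal R$.

The inequality in (a) gives $\|fu\|\le\gamma\|g_ju\|$ for real scalar signals, and hence for complex ones. Therefore $|f|\le\gamma|g_j|$ on $\Omega$. This follows from Plancherel's theorem for (P0), and from $u=e^{st}$ with $\operatorname{Re}s>0$ for (Pe). Thus $f\in g_j\mathcal R$. The converse is clear.

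In (b), the first hypothesis shows that $f=0$ for $j>r$, and that $f/g_j$ has no pole in $\Omega$ for $j\le r$. The second, applied to the $j$th unit vector divided by $g_j$, shows that $f/g_j$ is proper.

A nonzero $g_j$ has dense range in $L_2(\mathbb R)$ by Plancherel's theorem. If it is causal, restriction shows that it also has dense range in $L_2(-\infty,0]$. This proves (c). For (d), take $w_j=y_j/g_j$ for $j\le r$. ∎

Call a matrix $K$ over $\mathcal R$ *pointed* if there is no pair $\sigma\in\Omega_{\mathbb R}$, $0\ne v\ge0$ with $K(\sigma)v=0$. To each column of a pointed matrix we assign an integer $a_i(K)\ge0$.

- For (P0), set $a_i=1$ if $K(\infty)v=0$ for some $v\ge0$ with $v_i>0$. Otherwise set $a_i=0$.
- For (Pe), let $a_i$ be the integer for which $\beta_i(\sigma)/\sigma^{a_i}$ has a finite positive limit as $\sigma\to+\infty$, where

$$
\beta_i(\sigma)=\max\{v_i\mid v\ge0,\ |K(\sigma)v|_\infty\le1\}. \tag{2}
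$$

The next proof shows that this integer exists. It uses two classical results. Gordan's theorem states that a real matrix $K$ has no nonzero nonnegative null vector if and only if $cK>0$ for some row $c$. Pólya's theorem [14, Theorem 56] states that if a polynomial $p$ is positive on $[0,\infty)$, then $(1+\xi)^\nu p(\xi)$ has nonnegative coefficients for all large $\nu$.

**Lemma 7 (Farkas lemma for transfer matrices).** *Let $K$ be pointed and let $a_i=a_i(K)$.*

*(a) There is a rational vector $v^*$ such that $Kv^*$ is proper and every $v_i^*(\sigma)/\sigma^{a_i}$ has a finite positive limit as $\sigma\to+\infty$.*

*(b) There is a row $\ell$ over $\mathcal R$ such that $(\ell K)_i\trianglerighteq\theta^{a_i}$ for every $i$.*

**Proof.** *Case 1: (P0).* Let $v_\infty\ge0$ be a null vector of $K(\infty)$ with maximal support. Then $v^*=sv_\infty+\mathbf 1$ satisfies (a).

By Gordan's theorem there is a row $c_0$ with $c_0K(0)>0$. Applying Farkas' lemma to each $i$ with $a_i=0$ and summing gives a row $c_\infty$ such that $c_\infty K(\infty)\ge0$, with entry $i$ at least $1$ whenever $a_i=0$.

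Let $h_\varepsilon=2\varepsilon/(\varepsilon^2-s^2)$, whose impulse response is $e^{-\varepsilon|t|}$. Let $\mu_i$ be the impulse response of $(c_0K)_i$. For every $t$,

$$
\Big|e^{\varepsilon|t|}\int e^{-\varepsilon|t-\tau|}\mu_i(d\tau)-(c_0K(0))_i\Big|\le\int(e^{\varepsilon|\tau|}-1)\,|\mu_i|(d\tau).
$$

The right-hand side tends to zero with $\varepsilon$. Hence, for small $\varepsilon$, we have $h_\varepsilon(c_0K)_i\trianglerighteq\eta h_\varepsilon$ for all $i$.

The impulse response of $(c_\infty K)_i-\theta^{a_i}$ is a nonnegative Dirac mass plus a function bounded in modulus by $\kappa e^{-\varepsilon|t|}$, again for small $\varepsilon$. Therefore $\ell=c_\infty+(\kappa/\eta)h_\varepsilon c_0$ satisfies (b).

*Case 2: (Pe).* Since $K$ is pointed, the feasible set of (2) is bounded. This LP has finitely many bases, and optimality of a basis is a finite set of sign conditions on rational functions of $\sigma$. One basis is therefore optimal for all large $\sigma$. It provides a rational maximizer $v^i$ and a rational dual solution $c^i$ that satisfy, for large $\sigma$,

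$$
v^i_i(\sigma)=\beta_i(\sigma),\qquad c^i(\sigma)K(\sigma)\ge e_i^\top,\qquad|c^i(\sigma)|_1\le\beta_i(\sigma),
$$

where $e_i$ is the $i$th unit vector. As $K$ is bounded on $[0,\infty)$, $\beta_i$ is bounded away from zero. So $a_i$ exists and is nonnegative. The vector $v^*=\sum_jv^j$ satisfies (a), because $0\le v_i^j\le\beta_i$, with equality on the right for $j=i$.

We next obtain the inequalities of (b) on the real axis. Let $q_0$ be a monic common denominator of the rows $c^i$, and put

$$c_\infty=q_0\,\theta^{\deg q_0}\sum_i\theta^{a_i}c^i .$$

This row is proper and has no pole other than $-1$. It satisfies $(c_\infty K)_i\ge\frac12\theta^{a_i}$ for large real $\sigma$.

At every $\sigma\ge0$, Gordan's theorem gives a row $c$ with $cK(\sigma)>0$. This condition is convex in $c$ and open in $\sigma$. A partition of unity therefore gives a continuous row $c(\sigma)$ with $cK>0$ on $[0,\infty)$ and $c=c_\infty$ for large $\sigma$. Hence $(cK)_i\ge2\eta\theta^{a_i}$ on $[0,\infty)$ for some $\eta$.

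Put $a=\max_ia_i$. The function $(c-c_\infty)/\theta^a$ is continuous in the variable $\theta\in[0,1]$, since it vanishes near $\theta=0$. Approximate it uniformly by a polynomial row $\tilde c(\theta)$. If the approximation is close enough, then $\ell_0=c_\infty+\theta^a\tilde c(\theta)$ is a row over $\mathcal R$ with

$$
(\ell_0K)_i\ge\eta\,\theta^{a_i}\quad\text{on }[0,\infty). \tag{3}
$$

By (3), the relative degree of $(\ell_0K)_i$ is at most $a_i$. It is also at least $a_i$, because $\sum_i(\ell_0K)_iv_i^*=\ell_0Kv^*$ is proper and its terms are eventually positive.

Finally, we pass from the real axis to impulse responses. Write $(\ell_0K)_i=n_i/q$, where $q$ is a common monic Hurwitz denominator. Choose $\varepsilon\in(0,1]$ such that every $n_i$ is positive on $[-\varepsilon,\infty)$, and put $\xi=1/(s+\varepsilon)$. Then

$$
n_i\,\xi^{\deg q}=\xi^{a_i}\tilde n_i(\xi),\qquad\tilde n_i(\xi)=\xi^{\deg n_i}\,n_i(1/\xi-\varepsilon).
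$$

Each polynomial $\tilde n_i$ is positive on $[0,\infty)$. By Pólya's theorem, there is $\nu$ such that every $(1+\xi)^\nu\tilde n_i(\xi)$ has nonnegative coefficients. The row $\ell=(1+\xi)^\nu q\,\xi^{\deg q}\ell_0$ has entries in $\mathcal R$. Since $\xi^j\trianglerighteq\theta^j\trianglerighteq0$ for all $j\ge0$, we obtain $(\ell K)_i\trianglerighteq\tilde n_i(0)\theta^{a_i}$. Scaling $\ell$ proves (b). ∎

Our first use of Lemma 7 is to repair small violations of the sign constraints. By Assumption 4, $H^\top$ is pointed in the sense of (Pe). Hence there is a stable proper column $\rho_0$ with $H_i\rho_0\trianglerighteq\theta^{d_i}$ for some integers $d_i\ge0$. Put $d=1+\max_id_i$ and $\rho=(\theta+\dots+\theta^d)\rho_0$. Then $\rho$ is stable and strictly proper, and

$$
H_i\rho\trianglerighteq\theta^d\quad\text{for all }i. \tag{4}
$$

We use this $\rho$ for both problems. For a fixed set $\mathcal I\subseteq\{1,\dots,k\}$ and for $\lambda\ge1$, define

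$$
\mathcal C_{\mathcal I}=\{u\in L_2(\mathbb T)\mid H_{\mathcal I}u\ge0\},\qquad e(u)=\sum_{i\in\mathcal I}(H_iu)_-,
$$

$$
S_\lambda=\Big(\frac{\lambda}{s+\lambda}\Big)^d,\qquad\Phi_\lambda(u)=S_\lambda u+\lambda^d\rho\,e(u). \tag{5}
$$

Note that $S_\lambda u\to u$ in $L_2(\mathbb T)$ as $\lambda\to\infty$.

**Lemma 8.** *(a) $\Phi_\lambda(u)\in\mathcal C_{\mathcal I}$ for every $u\in L_2(\mathbb T)$.*

*(b) The problem that keeps only the sign constraints in $\mathcal I$ has the value*

$$V(\mathcal I)=\sup\{\|Fu\|^2\mid u\in\mathcal C_{\mathcal I},\ \|G_ju\|^2\le\delta_j\ \ \forall j\}.$$

*This value is finite if and only if, for some $\gamma$,*

$$
\|Fu\|\le\gamma\|Gu\|\quad\text{for all }u\in\mathcal C_{\mathcal I}. \tag{6}
$$

**Proof.** We have $\lambda^d\theta^d\trianglerighteq S_\lambda\trianglerighteq0$. For $i\in\mathcal I$, (4) therefore gives

$$H_i\Phi_\lambda(u)\ge-S_\lambda e(u)+\lambda^d\theta^de(u)\ge0.$$

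This proves (a).

An input of the original problem becomes an element of $\mathcal C_{\mathcal I}$ after extension by zero and, for (Pe), a shift by $-T$. Conversely, let $u\in\mathcal C_{\mathcal I}$, and let $u_T$ equal $u$ for $t\ge-T$ and zero before. Then $e(u_T)\to0$ as $T\to\infty$, so $\Phi_\lambda(u_T)\to S_\lambda u$.

The signal $\Phi_\lambda(u_T)$ lies in $\mathcal C_{\mathcal I}$ and vanishes before $-T$. For (P0) it also tends to zero at $+\infty$, since $S_\lambda$ and $\rho$ are stable and strictly proper. Thus shifts of sign-feasible inputs of the original problem are dense in $\mathcal C_{\mathcal I}$. Since $\delta_j>0$, rescaling by factors that tend to one restores the thresholds. This proves the formula for $V(\mathcal I)$, and the last claim follows by homogeneity. ∎

The last lemma identifies constraints that the adversary can evade at no cost. Let the rows of $[-L_{\mathcal I}\ \ K_{\mathcal I}]$ be a basis of the left kernel of $\operatorname{col}(G,H_{\mathcal I})$ over $\mathcal R$, so that

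$$
L_{\mathcal I}G=K_{\mathcal I}H_{\mathcal I}. \tag{7}
$$

If the kernel is trivial, take a zero row. The rows of $K_{\mathcal I}$ generate all combinations of the constrained signals that can be reconstructed from the monitored outputs.

**Lemma 9.** *Suppose that $K_{\mathcal I}(\sigma)v=0$, where $\sigma\in\Omega_{\mathbb R}$ and $0\ne v\ge0$. Let $\mathcal I'=\{i\in\mathcal I\mid v_i=0\}$. Then $V(\mathcal I')=V(\mathcal I)$ for every $F$. Moreover, this value is infinite if $F=\theta^bH_i$ with $b\ge0$ and $v_i>0$.*

**Proof.** For $\nu=1,2,\dots$, define

$$
\varphi_\nu(t)=\nu e^{\sigma t}\ \ \text{if }\sigma>0,\qquad\varphi_\nu(t)=\nu e^{-|t|/\nu^3}\ \ \text{if }\sigma=0.
$$

The first case occurs only for $\mathbb T=(-\infty,0]$. These signals are nonnegative, lie in $L_2(\mathbb T)$, and tend to $+\infty$ pointwise. They satisfy $\|\dot\varphi_\nu-\sigma\varphi_\nu\|^2\le1/\nu$.

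The column $K_{\mathcal I}v$ is divisible in $\mathcal R$ by $(s-\sigma)\theta$, so $\|K_{\mathcal I}v\varphi_\nu\|\to0$. Lemma 6(c), applied to $\operatorname{col}(G,H_{\mathcal I})$ and $y=(0,v\varphi_\nu)$, gives inputs $\bar u_\nu$ with

$$
G\bar u_\nu\to0,\qquad H_{\mathcal I}\bar u_\nu-v\varphi_\nu\to0\qquad\text{in }L_2(\mathbb T). \tag{8}
$$

In particular, $e(\bar u_\nu)\to0$. If $u\in\mathcal C_{\mathcal I'}$, dominated convergence gives $(H_iu+v_i\varphi_\nu)_-\to0$ in $L_2$ for every $i\in\mathcal I$. Hence $e(u+\bar u_\nu)\to0$ as well.

Since $V(\mathcal I')\ge V(\mathcal I)$, it remains to consider the case $V(\mathcal I)<\infty$. Fix $\lambda$. We have $\Phi_\lambda(\bar u_\nu)\in\mathcal C_{\mathcal I}$ and $G\Phi_\lambda(\bar u_\nu)\to0$. By (6), $F\Phi_\lambda(\bar u_\nu)\to0$, and so

$$
S_\lambda F\bar u_\nu\to0. \tag{9}
$$

For $u\in\mathcal C_{\mathcal I'}$, the outputs generated by $\Phi_\lambda(u+\bar u_\nu)\in\mathcal C_{\mathcal I}$ therefore converge to $(S_\lambda Fu,S_\lambda Gu)$. Letting $\lambda\to\infty$ shows that $(Fu,Gu)$ is a limit of outputs generated by $\mathcal C_{\mathcal I}$. Rescaling as in Lemma 8 gives $V(\mathcal I')=V(\mathcal I)$.

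If $F=\theta^bH_i$ with $v_i>0$ had finite cost, then (8) and (9) would give $\theta^{d+b}\varphi_\nu\to0$ in $L_2$. This contradicts Fatou's lemma. ∎

### 2.2 Boundedness of the worst-case cost

Lemma 9 suggests the following procedure, which stops after at most $k$ rounds.

> **Elimination.** Start with $\mathcal I=\{1,\dots,k\}$. While there are $\sigma\in\Omega_{\mathbb R}$ and $0\ne v\ge0$ with $K_{\mathcal I}(\sigma)v=0$, remove the support of $v$ from $\mathcal I$.

**Theorem 10.** *Let Assumptions 3 and 4 hold, and consider either (P0) or (Pe). Let $\mathcal I$ be the set at which the elimination stops.*

*(a) The indices are $b_i=a_i(K_{\mathcal I})$ for $i\in\mathcal I$, and $b_i=\infty$ otherwise. In particular, $\mathcal I$ does not depend on the choices made, and $b_i\in\{0,1,\infty\}$ for (P0).*

*(b) Deleting the sign constraints outside $\mathcal I$ does not change $V$.*

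*(c) There are a row $c$ and scalars $\pi_i$ over $\mathcal R$ such that*

$$
cG=\sum_{i\in\mathcal I}\pi_iH_i,\qquad\pi_i\trianglerighteq\theta^{b_i}. \tag{10}
$$

*(d) The value $V$ is finite if and only if*

$$
F=XM\ \text{ for some }X\text{ over }\mathcal R,\qquad\text{where }M=\begin{bmatrix}G\\ \operatorname{col}_{i\in\mathcal I}(\theta^{b_i}H_i)\end{bmatrix}. \tag{11}
$$

*In that case $V\le\|X\|_\infty^2(1+\|c\|_\infty^2)\sum_j\delta_j$.*

**Proof.** Applying Lemma 9 in every round proves (b), and shows that $b_i=\infty$ for $i\notin\mathcal I$. If $\mathcal I$ is empty, the remaining claims follow from Lemma 6(a) with $c=0$.

Otherwise $K_{\mathcal I}$ is pointed. Write $a_i=a_i(K_{\mathcal I})$. We prove (c) and (d) with $a_i$ in place of $b_i$, and then show that the two agree.

*Step 1: sufficiency.* Take $\ell$ from Lemma 7(b). By (7), the row $c=\ell L_{\mathcal I}$ and the scalars $\pi_i=(\ell K_{\mathcal I})_i$ satisfy (10). For $u\in\mathcal C_{\mathcal I}$, the signals $\theta^{a_i}H_iu$ are nonnegative and their sum is at most $cGu$ pointwise. Hence

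$$
\sum_{i\in\mathcal I}\|\theta^{a_i}H_iu\|^2\le\|c\|_\infty^2\|Gu\|^2. \tag{12}
$$

Thus (11) implies the stated bound on $V$.

*Step 2: necessity at finite frequencies.* Suppose that $V$ is finite. By (b), inequality (6) holds on $\mathcal C_{\mathcal I}$. Apply it to $\Phi_1(u)=\theta^du+\rho\,e(u)$, where $u\in L_2(\mathbb T)$ is arbitrary. This gives

$$\|\theta^dFu\|\le\kappa\big(\|Gu\|+\|H_{\mathcal I}u\|\big).$$

By Lemma 6(a), $\theta^dF$ is a left multiple of $\operatorname{col}(G,H_{\mathcal I})$ over $\mathcal R$. Hence $\theta^{d+\max_ia_i}F$ is a left multiple of $M$. By Lemma 6(b), it remains to prove that $Fw$ is proper whenever $w$ is rational and $Mw$ is proper.

*Step 3: reduction to one-sided directions.* Take $v^*$ from Lemma 7(a). Lemma 6(d), applied to $\operatorname{col}(G,H_{\mathcal I})$ and $y=(0,v^*)$, gives a rational vector $w^*$ such that

$$
Gw^*\ \text{ and }\ H_{\mathcal I}w^*-v^*\ \text{ are proper.} \tag{13}
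$$

Let $\mathcal W$ be the set of rational vectors $w$ such that $Mw$ is proper and $H_{\mathcal I}(\sigma)w(\sigma)$ is bounded below as $\sigma\to+\infty$. By (13), $w^*\in\mathcal W$.

If $Mw$ is proper, then $H_iw=O(\sigma^{a_i})$, whereas $v_i^*\ge\eta\sigma^{a_i}$ for large $\sigma$. So $w+\kappa w^*\in\mathcal W$ for large $\kappa$. By linearity, it suffices to prove that $Fw$ is proper for $w\in\mathcal W$.

*Step 4: necessity at infinity for (Pe).* Let $w\in\mathcal W$, with $H_{\mathcal I}(\sigma)w(\sigma)\ge-\kappa\mathbf 1$ for large $\sigma$. By Assumption 4 there is $w_0\in\mathbb R^m$ with $H(1)w_0\ge\kappa\mathbf 1$. For large $\sigma$, define on $t\le0$

$$u_\sigma(t)=e^{\sigma t}w(\sigma)+e^tw_0 .$$

Then $H_{\mathcal I}u_\sigma\ge\kappa(e^t-e^{\sigma t})\mathbf 1\ge0$. Since $Gw$ is proper, $\|Gu_\sigma\|$ stays bounded as $\sigma\to\infty$. By (6), so does $\|Fu_\sigma\|$. Therefore $F(\sigma)w(\sigma)=O(\sqrt\sigma)$, and a rational vector with this growth is proper.

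*Step 5: necessity at infinity for (P0).* Let $w\in\mathcal W$. Multiplying $w$ by a scalar rational function equal to $1$ at infinity, we may assume that it has no finite pole other than $-1$. Since $a_i\le1$, we can write

$$\theta H_{\mathcal I}w=v+E,$$

where $v$ is constant and $E$ is stable and strictly proper. Moreover $v\ge0$, because $H_{\mathcal I}w$ is bounded below at $+\infty$.

Let $\psi\ge0$ be smooth, supported in $[0,1]$ and of integral one. Put $\psi_\nu(t)=\nu\psi(\nu t)$ and $u_\nu=(\theta w)\psi_\nu\in L_2(\mathbb R)$, where the polynomial part of $\theta w$ acts by differentiation. There are $\alpha>0$ and $\kappa$, independent of $\nu$, such that

$$H_{\mathcal I}u_\nu=v\psi_\nu+E\psi_\nu\ge-\kappa f\mathbf 1,\qquad f(t)=e^{-\alpha|t|}.$$

Since $f(t-\tau)\ge e^{-\alpha\tau}f(t)$ for $\tau\ge0$, (4) gives $H_i\rho f\ge(1+\alpha)^{-d}f$. Hence

$$u_\nu+\kappa(1+\alpha)^d\rho f\in\mathcal C_{\mathcal I}.$$

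The impulse response of $\theta Gw$ is square integrable and $\psi_\nu$ has unit mass, so $\|Gu_\nu\|$ is bounded. By (6), $\|(\theta Fw)\psi_\nu\|$ is bounded too. The Fourier transform of $\psi_\nu$ tends to $1$ pointwise. By Fatou's lemma, $\theta Fw$ is square integrable on the imaginary axis, so $Fw$ is proper. This completes the proof of necessity.

*Step 6: identification of the indices.* Let $i\in\mathcal I$. By (12), $b_i\le a_i$. If $0\le b<a_i$, then (13) shows that $\theta^bH_iw^*$ is improper, although $Mw^*$ is proper. So $\theta^bH_i$ is not a left multiple of $M$, and its cost is infinite by the necessity just proved. Hence $b_i=a_i$. ∎

By Lemma 6(a), condition (11) says that an *unconstrained* adversary has finite cost against the enlarged detector $M$. It also shows how to use sign information in the SDP approach of [1]. By (12), the constraint

$$\sum_{i\in\mathcal I}\|\theta^{b_i}z_i\|^2\le\|c\|_\infty^2\sum_j\delta_j$$

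is redundant. Adding it and then dropping all signs gives a relaxation of the type studied in [1], whose value is finite exactly when $V$ is.

**Corollary 11.** *Let Assumptions 3 and 4 hold.*

*(a) If $G(\sigma)w=0$ and $H(\sigma)w>0$ for some $\sigma\in\Omega_{\mathbb R}$ and $w\in\mathbb R^m$, then $V$ equals the value without sign constraints. This applies whenever $G(0)=0$.*

*(b) If $H=YG$ for some $Y$ over $\mathcal R$, then $V$ is finite if and only if the value without sign constraints is finite.*

**Proof.** In (a), (7) shows that $v=H(\sigma)w$ removes every constraint in the first round. In (b), the matrices $M$ and $G$ have the same left multiples. ∎

Part (b) has a modelling consequence. Checking that the monitored outputs are nonnegative never makes an infinite cost finite, whereas a restriction to nonnegative inputs can. The first therefore does not justify assuming the second.

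The elimination may need more than one round.

**Example 12.** Consider (P0) with $H=I$ and $G=\theta\,[\,s\ \ {-1}\,]$. Initially $K_{\mathcal I}=G$, and $G(0)=[\,0\ \ {-1}\,]$ permits only the removal of $u_1\ge0$. For $\mathcal I=\{2\}$, the matrix $\operatorname{col}(G,H_2)$ is nonsingular, so $K_{\mathcal I}=0$ and $u_2\ge0$ is removed as well. Neither constraint affects the value, although the detector sees a constant $u_2$. ◁

### 2.3 General polyhedral constraints

For finite-energy inputs, Theorem 10 covers every polyhedral constraint on $(x,u)$ that is satisfied at the origin.

**Theorem 13.** *Let Assumption 3 hold, and replace $Hu\ge0$ in (P0) by $Hu\ge-h$, where $h\in\mathbb R^k_+$. The rows with $h_i>0$ can be deleted without changing the value. After a substitution $u=Wu'$, with $W$ over $\mathcal{RH}_\infty$, and deletion of zero rows, the remaining problem has the same value and satisfies Assumption 4.*

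**Proof.** We use the time-shift argument of [15]. Let $u$ be feasible once the rows with $h_i>0$ are deleted. Filtering by $\lambda/(s+\lambda)$ preserves feasibility, and changes the cost arbitrarily little for large $\lambda$. So we may assume that $Hu$ is bounded and tends to zero. Put

$$u_{\nu,T}=\nu^{-1/2}\sum_{j=1}^\nu u(\cdot-jT).$$

As $T\to\infty$, the output energies of $u_{\nu,T}$ converge to those of $u$. The upper limit of $\sup_t|Hu_{\nu,T}|_\infty$ is at most $\nu^{-1/2}\sup_t|Hu|_\infty$. Choosing $\nu$ large and then $T$ large satisfies the deleted rows. A rescaling restores the thresholds, which proves the first claim.

Now let $h=0$, and suppose that Assumption 4 fails at $\sigma\ge0$. Gordan's theorem gives $0\ne v\ge0$ with $v^\top H(\sigma)=0$. Thus $v^\top H=(s-\sigma)g$ for a stable, strictly proper row $g$.

For feasible $u$, the function $e^{-\sigma t}(gu)(t)$ vanishes at $0$ and at $\infty$, and has derivative $e^{-\sigma t}v^\top z\ge0$. Hence $z_i=0$ whenever $v_i>0$. By the Smith form over $\mathcal{RH}_\infty$, the solutions of these equalities in $\mathcal L_2^0$ are exactly the signals $Wu'$ with $u'\in\mathcal L_2^0$, where the columns of $W$ are a basis of the right kernel of the corresponding rows. The substitution removes at least one row, so at most $k$ repetitions are needed. ∎

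### 2.4 Computational complexity

Computing the value is hard even without dynamics. If $G=H=I$, $F=Q^{1/2}$ and $\delta=1$, then $V_0\le1$ says that $I-Q$ is copositive, which is coNP-hard to decide [16]. Finiteness of $V_0$ is nevertheless tractable.

**Theorem 14.** *Consider data with entries in $\mathbb Q$ that satisfy Assumptions 3 and 4.*

*(a) For (P0), the indices can be computed and finiteness of $V_0$ can be decided in polynomial time.*

*(b) Finiteness of $V_e$ is decidable. It is coNP-hard, even for internally positive systems with $H=I$ and $|\mathcal M|=1$.*

**Proof.** Replacing the square roots of the weights by the weights themselves, and omitting the factor $|\mathcal P|^{-1/2}$, affects neither finiteness nor the indices. So all transfer matrices may be taken over $\mathbb Q(s)$.

*(a)* The elimination and the integers $a_i$ involve only the subspaces $\ker K_{\mathcal I}(0)$ and $\ker K_{\mathcal I}(\infty)$. Given these, each round and each $a_i$ requires one LP.

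To compute the subspaces, let $P$ consist of a maximal set of $r$ linearly independent columns of $\det(sI-A)\operatorname{col}(G,H_{\mathcal I})$. This polynomial matrix has degree at most $n$. By the Smith form,

$$\ker\,[-L_{\mathcal I}(0)\ \ K_{\mathcal I}(0)]=\{(Pw)(0)\mid w\text{ rational},\ Pw\text{ has no pole at }0\}.$$

By Cramer's rule, such a $w$ has a pole of order at most $rn$ at $0$. The right-hand side is therefore described by a linear system of polynomial size in the Laurent coefficients $w_{-rn},\dots,w_0$. A vector $v$ lies in $\ker K_{\mathcal I}(0)$ exactly when $(0,v)$ lies in this subspace. At infinity, use $s^nP(1/s)$ in the same way. Every round starts from the original data, so bit lengths do not accumulate.

It remains to test (11). If $M=0$, it says that $F=0$. Otherwise, let $M_0$ be a maximal set of linearly independent columns of $M$, and let $F_0$ be the corresponding columns of $F$. With $M_0^\sim(s)=M_0(-s)^\top$, put

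$$X_0=F_0(M_0^\sim M_0)^{-1}M_0^\sim.$$

At all but finitely many frequencies, $X_0$ is the minimum-norm solution of $XM_0=F_0$. The other columns of $M$ are rational combinations of those of $M_0$. Hence (11) holds if and only if $X_0M=F$ and $X_0$ is proper with no imaginary pole. Linear algebra over $\mathbb Q(s)$ and real root counting decide this in polynomial time.

*(b)* Multiplication by the unit $\theta^n\det(sI-A)$ turns the transfer matrices into matrices over $\mathbb Q[\theta]$. Their Smith forms are computable, and the transforming matrices remain unimodular over $\mathcal R$. This yields $K_{\mathcal I}$, and reduces (11) to checking that finitely many rational functions are proper and stable. Each elimination round is decidable by the Tarski–Seidenberg theorem. The integers $a_i$ are found by enumerating the bases of (2).

For hardness, take a subset-sum instance with positive integers $\alpha_1,\dots,\alpha_r$ and an integer target $\alpha_0$. As in [17], we encode it with a single quadratic term. We use the Klee–Minty cube, whose vertices are all visible in a planar projection [18]. Put $\varepsilon=1/(3\sum_{j\ge1}\alpha_j)$ and consider

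$$
\varepsilon\xi_{j+1}\le\xi_j\le1-\varepsilon\xi_{j+1}\quad(1\le j\le r),\qquad\xi_{r+1}=0,\qquad\Big|\sum_{j\ge1}\alpha_j\xi_j-\alpha_0\Big|\le\tfrac13. \tag{14}
$$

These inequalities imply $0\le\xi_j\le1$. With $\Lambda(\xi)=\sum_j\varepsilon^{2j-2}(\xi_j-\varepsilon\xi_{j+1})$, telescoping gives

$$\sum_j\varepsilon^{2j-2}(\xi_j-\varepsilon\xi_{j+1})(1-\varepsilon\xi_{j+1}-\xi_j)=\Lambda(\xi)-\xi_1^2 .$$

On the cube, $\Lambda(\xi)=\xi_1^2$ therefore holds exactly when one bound on each $\xi_j$ is tight. These $2^r$ points correspond to the points of $\{0,1\}^r$ and differ from them by at most $\varepsilon$ in each coordinate. Hence the instance is solvable if and only if (14) has a solution with $\Lambda(\xi)=\xi_1^2$.

Homogenize (14) with a variable $\tau$, introduce slack variables, and append the equations

$$\xi_1=\sigma\tau,\qquad\Lambda(\xi)=\sigma\xi_1 .$$

The result has the form $(E_0+\sigma E_1)v=0$, where $v$ collects $\tau$, $\xi$ and the slacks, and $E_1$ has two nonzero rows. Every nonzero solution $v\ge0$ has $\tau>0$. Thus such a solution exists for some $\sigma\ge0$ exactly when the instance is solvable.

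Set $H=I$, $F=\theta^3I$ and

$$G=\theta(E_0+sE_1)=E_1+(E_0-E_1)\theta .$$

This is realized by chains of three first-order lags, with monitored output $(u,\theta u)$ and a positive semi-definite weight. The realization is internally positive, and initially $K_{\mathcal I}=G$.

If the instance is solvable, some index is infinite, so $V_e=\infty$. Otherwise $G$ is pointed. Cramer's rule then expresses each coordinate of a vertex of (2) as $\sigma+1$ times a polynomial of degree at most two, divided by a nonzero polynomial. Hence $b_i\le3$ for all $i$, condition (11) holds, and $V_e<\infty$. ∎

## 3 Positive linear time-invariant systems

The weight in the hardness proof has entries of both signs. In network models each monitor usually weighs a single node, and the test then becomes scalable.

In this section, $A$ is Metzler and Hurwitz, the matrices $B,C_i,D_i$ are nonnegative, the weights are diagonal, and $H=I$. Let $r_i^G$ and $r_i^F$ be the least relative degree of an entry in column $i$ of $G$ and of $F$, with value $\infty$ for a zero column. Write

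$$
g=\mathbf 1^\top G=c_G^\top(sI-A)^{-1}B+d_G^\top,\qquad f=\mathbf 1^\top F=c_F^\top(sI-A)^{-1}B+d_F^\top .
$$

**Theorem 15.** *In this setting, the following statements hold.*

*(a) $V_e$ is finite if and only if $r_i^G\le r_i^F$ for every $i$.*

*(b) $V_0$ is finite if and only if, for every $i$, $r_i^F<\infty$ implies $r_i^G<\infty$, and $r_i^F=0$ implies $r_i^G=0$.*

*(c) Both conditions can be checked in time linear in the dimensions and the number of nonzero entries of the data.*

*(d) Let $\alpha>0$ be such that $A+\alpha I$ is Hurwitz. The LP*

$$
\gamma_*=\min_{\gamma\ge0,\ \mu\in\mathbb R^n}\Big\{\gamma\ \Big|\ \mu\ge c_F,\ \ (A+\alpha I)^\top\mu\le0,\ \ B^\top\mu\le\gamma\alpha\,g(\alpha)^\top,\ \ d_F\le\gamma d_G\Big\} \tag{15}
$$

*is feasible if and only if $V_0$ is finite. In that case $V_0\le9\gamma_*^2\big(\sum_{j\in\mathcal M}\sqrt{p_j\delta_j}\big)^2$.*

**Proof.** The impulse response of $G$ is nonnegative. For $u\ge0$, setting all inputs but one to zero therefore cannot increase $\|Gu\|$. Together with the triangle inequality for $Fu$, this shows that $V$ is finite exactly when each single-input problem is finite.

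So let $m=1$, and note that initially $K_{\mathcal I}=G$. If $G=0$, finiteness means that $F=0$. Otherwise $G(\sigma)\ne0$ for all $\sigma\ge0$, so $G$ is pointed. The index is $b=r^G$ for (Pe) and $b=\min(r^G,1)$ for (P0). The entries of $M$ generate the ideal $\theta^b\mathcal R$, so (11) reads $r^F\ge b$. This proves (a) and (b).

Positivity excludes cancellations. Each relative degree is therefore the number of states on a shortest path from the input to an output of positive weight, in the graph of (1). Two backward breadth-first searches find all of them, which proves (c).

For (d), let $(\gamma,\mu)$ be feasible. Since $e^{At}\ge0$,

$$c_F^\top e^{At}B\le\mu^\top e^{At}B\le e^{-\alpha t}\mu^\top B\le\gamma\alpha\,g(\alpha)e^{-\alpha t}\qquad(t\ge0).$$

Let $h_\alpha$ have impulse response $e^{-\alpha|t|}$. Since $e^{-\alpha|t-\tau|}\ge e^{-\alpha\tau}e^{-\alpha|t|}$ for $\tau\ge0$, we have $h_\alpha g\trianglerighteq h_\alpha\,g(\alpha)$ entrywise. Together with $d_F\le\gamma d_G$, this gives

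$$\gamma(1+\alpha h_\alpha)g\trianglerighteq f .$$

As $\|\alpha h_\alpha\|_\infty=2$, every feasible input satisfies

$$\|Fu\|\le\|fu\|\le3\gamma\|gu\|\le3\gamma\sum_j\sqrt{p_j\delta_j}.$$

Conversely, suppose that $V_0$ is finite, and put $\mu_0=\int_0^\infty e^{(A+\alpha I)^\top t}c_F\,dt$. This vector is nonnegative, is positive wherever $c_F$ is, and satisfies $(A+\alpha I)^\top\mu_0=-c_F$. A large multiple $\mu$ of $\mu_0$ therefore meets the first two constraints of (15).

If $(B^\top\mu)_i>0$, then $r_i^F<\infty$, so $g_i(\alpha)>0$ by (b). Likewise, $(d_F)_i>0$ implies $(d_G)_i>0$. Hence the last two constraints hold for large $\gamma$. ∎

The LP (15) has $n+1$ variables, inherits the sparsity of the system, and needs no bound on the attack energy. If the performance outputs have no feedthrough, one monitored node that is reachable from every attacked input makes $V_0$ finite, however many inputs are attacked. Against an adversary who may use both signs, Lemma 6(a) requires $\operatorname{rank}G\ge\operatorname{rank}F$.

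## 4 Conclusion

For stable LTI systems with strictly feasible sign constraints, the worst-case cost is finite exactly when the performance output factors through the monitored outputs and suitably filtered copies of the constrained signals. The constraints that contribute no such copy have no effect on the cost. The test is polynomial for finite-energy inputs, decidable but coNP-hard over finite horizons, and linear for positive systems with nonnegative inputs and diagonal weights.

Two questions are left open. The upper bounds obtained here are finite whenever the cost is, but we do not quantify their conservatism. We also do not characterize the problem over $\mathcal L_{2e}$ with constraints imposed on the whole infinite horizon, whose value lies between $V_0$ and $V_e$.
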